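\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\betag}{\beta^*_{gold}}
\newcommand{\betap}{\beta^*_{proxy}}
\newcommand{\hbetap}{\hat\beta_{proxy}}
\newcommand{\hbetaj}{\hat\beta_{joint}}
\newcommand{\Xg}{\mathbf{X}_{gold}}
\newcommand{\Xp}{\mathbf{X}_{proxy}}
\newcommand{\epg}{\varepsilon_{gold}}
\newcommand{\epp}{\varepsilon_{proxy}}
\newcommand{\ngold}{n_{gold}}
\newcommand{\nproxy}{n_{proxy}}
\newcommand{\sigmag}{\sigma_{gold}}
\newcommand{\sigmap}{\sigma_{proxy}}

\title{A Short Proof of the Tail Inequality\\ for Predicting with Proxies}
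\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels for a prediction task are scarce, one can fit a related \textit{proxy} task and spend the scarce labels on a sparse correction. \citet{bastani} proved a tail inequality for the $\ell_1$ error of this two-step estimator. We give a short, self-contained proof of that theorem, under the same assumptions, with the same failure probability, and for every value of the regularization parameter. We compare the estimator with an oracle that uses the true coefficients where the proxy is biased and the proxy estimates elsewhere. One chain of inequalities then bounds the error, without subgradients, without a case analysis of the error vector, and without showing that it lies in a cone. The bound we obtain is also smaller: it grows like $1/\psi$ rather than $1/\psi^2$, where $\psi$ is the least eigenvalue of the proxy covariance matrix.
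\end{abstract}

\section{Introduction}

Organizations often have few observations of the outcome they care about, and many observations of something similar. The first kind of data is called \textit{gold} data, and the second \textit{proxy} data.

\begin{example}[Demand Forecasting]
A retailer has a few weeks of sales from a new store and years of sales from an older one. Most features affect demand in the same way at both stores. A handful do not, and the retailer does not know which.
\end{example}

For such problems, \citet{bastani} proposed fitting least squares to the proxy data and then running a LASSO on the gold data, with the penalty centered at the proxy fit. Her main theorem (Theorem 5 in the arXiv version) bounds the error of this \textit{joint estimator}. It implies that, given enough proxy data, the required number of gold observations grows only polylogarithmically with the number of features.

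The obstacle in the analysis is that the first step makes a small error in every coordinate, so the target of the second step is not sparse. The estimation error may then fall outside the cone on which the gold design is assumed to be informative. The original proof handles this by shifting the error vector, arguing separately in two cases, and undoing the shift.

We show that the shift and the cases can both be avoided. We compare the estimator with a vector that is exactly right on the biased coordinates and pays no penalty on the others. The second property restores exact sparsity in the penalty. The first lets us apply the design assumption to the estimation error itself, and we use the assumption in a form that holds for all vectors.

\subsection{Other Related Work}

The closest argument we know is the proof of the $\ell_1$ oracle inequality for the LASSO in \citet[Theorem 1.3.2]{vdg14}, which builds on \citet{klt}. A specialization of that inequality yields our Lemma~\ref{lem:main}, with $r$ in place of $8r/3$. Thus the bound in the lemma is not new; our contribution is the shorter derivation. Related bounds for approximately sparse vectors appear in \citet[Theorem 2]{sunzhang} and \citet[Theorem 2.2]{vdg16}. These proofs start from the Karush--Kuhn--Tucker (KKT) conditions. In multitask learning, \citet[Proposition 6]{xubastani} analyze a LASSO centered at a first-step estimate, again through two cases.

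Our ingredients are also known. Comparing the LASSO with a sparse approximation of its target is standard in oracle inequalities \citep[Chapter 6]{bvdg}. Our unrestricted form of the compatibility condition corresponds to the compatibility factor in \citet[Eq.~(10)]{dhl}, and has the shape of the robust null space property in compressed sensing \citep[Chapter 4]{fr}. The proof below does not invoke a result from any of these works.

\subsection{Contributions}

\begin{enumerate}
\item \textit{Proof:} We derive the main theorem of \citet{bastani} from one comparison of objective values and one subgaussian tail bound, which is used once for each dataset.
\item \textit{Bound:} The same argument removes the $1/\psi^2$ term from the theorem and lowers the coefficient of $\lambda s/\phi^2$ from $5/2$ to $15/8$.
\end{enumerate}

\section{Problem Formulation}

\textit{Preliminaries:} For $v\in\R^d$ and $S\subseteq\{1,\dots,d\}$, the vector $v_S$ agrees with $v$ on $S$ and is zero on the complement $S^c$. We call a random variable $\xi$ $\sigma$-subgaussian when $\E[\exp(\theta\xi)]\le\exp(\sigma^2\theta^2/2)$ for all real $\theta$.

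\textit{Data:} The model is that of \citet{bastani}. We observe
\[
Y_{gold}=\Xg\betag+\epg\,,\qquad Y_{proxy}=\Xp\betap+\epp\,.
\]
The designs $\Xg\in\R^{\ngold\times d}$ and $\Xp\in\R^{\nproxy\times d}$ are deterministic, and their columns have squared Euclidean norms $\ngold$ and $\nproxy$ respectively. The entries of $\epg$ are independent and $\sigmag$-subgaussian, and those of $\epp$ are independent and $\sigmap$-subgaussian. The two noise vectors may depend on each other arbitrarily. Let $S$ be the support of the bias $\betag-\betap$, and let $s=|S|\ge0$. We write
\[
\|v\|_g=\|\Xg v\|_2/\sqrt{\ngold}
\]
for the prediction (semi)norm on the gold data.

\subsection{Assumptions}

\begin{assumption}[Positive-Definite]\label{ass:pd}
The matrix $\Sigma_{proxy}=\Xp^\top\Xp/\nproxy$ has least eigenvalue $\psi>0$.
\end{assumption}

Since $\Sigma_{proxy}$ has unit diagonal, $\psi\le1$.

\begin{assumption}[Compatibility Condition]\label{ass:cc}
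For some $\phi>0$, every $v\in\R^d$ with $\|v_{S^c}\|_1\le3\|v_S\|_1$ satisfies $\|v_S\|_1\le\kappa\|v\|_g$, where $\kappa=\sqrt s/\phi$.
\end{assumption}

These are Assumptions 2 and 3 of \citet{bastani}. Her Assumption 1, a bound on $\|\betag\|_1$, plays no role in the tail inequality.

\section{Joint Estimator}

\subsection{Definition}

Given $\lambda>0$, the estimator is computed in two steps:
\begin{align}
\textbf{Step 1:}\quad&\hbetap=(\Xp^\top\Xp)^{-1}\Xp^\top Y_{proxy}\,,\nonumber\\
\textbf{Step 2:}\quad&\hbetaj\in\arg\min_\beta\Big\{\frac1{\ngold}\|Y_{gold}-\Xg\beta\|_2^2+\lambda\|\beta-\hbetap\|_1\Big\}\,.\label{eq:obj}
\end{align}
Any minimizer may be chosen in Step 2. We denote the errors of the two steps by
\[
\nu=\hbetap-\betap\qquad\text{and}\qquad e=\hbetaj-\betag\,.
\]

\subsection{Main Result}

\begin{theorem}[Joint Estimator]\label{thm:main}
Let Assumptions~\ref{ass:pd} and~\ref{ass:cc} hold. For every $\lambda>0$,
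\[
\Pr\left[\|\hbetaj-\betag\|_1>\lambda\Big(\frac6\psi+\frac{15s}{8\phi^2}\Big)\right]
\le 2d\exp\left(-\frac{\lambda^2\ngold}{200\sigmag^2}\right)+2d\exp\left(-\frac{\lambda^2\nproxy}{2d^2\sigmap^2}\right).
\]
In particular, the same right-hand side bounds
\[
\Pr\left[\|\hbetaj-\betag\|_1\ge5\lambda\Big(\frac1{4\psi^2}+\frac1\psi+\frac s{2\phi^2}\Big)\right].
\]
\end{theorem}

The second statement is exactly Theorem 5 of \citet{bastani}. It follows from the first because $15/8<5/2$ and because $\psi\le1$ gives $6/\psi<5/(4\psi^2)+5/\psi$.

\subsection{Comparison with Earlier Proofs}

Table~\ref{tab:proofs} compares the deterministic part of our proof with the original one, and with the proof of \citet[Theorem 1.3.2]{vdg14} specialized to this problem, taking the bias as the sparse approximation. Both earlier arguments apply the compatibility condition to $e-\nu$. This vector need not lie in the cone, so both split into cases. The condition returns $\|e-\nu\|_g$, so both need a further step relating this quantity to $\|e\|_g$. Our proof has neither step.

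\begin{table}[h]
\centering\small
\begin{tabular}{@{}lccc@{}}
\toprule
&\textbf{\citet{bastani}}&\textbf{\citet{vdg14}}&\textbf{This paper}\\
\midrule
Optimality enters through&objective values&KKT conditions&objective values\\
Compatibility is applied to&$e-\nu$&$e-\nu$&$e$\\
Cone membership is verified&yes&yes&no\\
Argument splits into cases&yes&yes&no\\
$\|e-\nu\|_g$ is removed by&triangle inequality&three-point identity&never appears\\
\bottomrule
\end{tabular}
\caption{Steps used to bound the error of Step 2.}
\label{tab:proofs}
\end{table}

The probabilistic part is shorter too. The original proof bounds $\|\Xp^\top\epp\|_2$ and passes to $\nu$ through operator norms. We bound the coordinates of $\nu$ directly, which is also the source of the better dependence on $\psi$.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $z=\Xg^\top\epg/\ngold$ and $r=\|\nu\|_1$, and consider the events
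\[
\J=\Big\{\|z\|_\infty\le\frac{\lambda}{10}\Big\}\,,\qquad
\I=\Big\{\|\nu\|_\infty\le\frac{\lambda}{d\sqrt\psi}\Big\}\,.
\]

\begin{lemma}\label{lem:main}
On $\J$, we have $\displaystyle\|e\|_1\le\frac{10r^2}{3\lambda}+\frac{8r}3+\frac{15\lambda s}{8\phi^2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By Assumption~\ref{ass:cc}, $3\|v_S\|_1\le\max\{\|v_{S^c}\|_1,\,3\kappa\|v\|_g\}$ for every $v\in\R^d$. Take $v=e$, bound the maximum by the sum, and add $\|e_S\|_1$ to both sides:
\begin{equation}\label{eq:cc}
4\|e_S\|_1\le\|e\|_1+3\kappa\|e\|_g\,.
\end{equation}

Define the oracle $\beta^\circ=\betag+\nu_{S^c}$, which equals $\betag$ on $S$ and $\hbetap$ on $S^c$. Then $w=\beta^\circ-\hbetap$ vanishes on $S^c$, and $u=\hbetaj-\beta^\circ=e-\nu_{S^c}$ satisfies $u_S=e_S$ and $\|u\|_1\ge\|e\|_1-r$.

The squared loss in \eqref{eq:obj} at a point $\betag+v$ is $\|v\|_g^2-2z^\top v$ plus a term that does not depend on $v$. The objective at $\hbetaj$ is at most the objective at $\beta^\circ$, so
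\begin{align*}
\|e\|_g^2-\|\nu_{S^c}\|_g^2
&\le2z^\top u+\lambda\big(\|w\|_1-\|w+u\|_1\big)\\
&\le\tfrac15\lambda\|u\|_1+\lambda\big(\|u_S\|_1-\|u_{S^c}\|_1\big)&&\text{by $\J$ and $w_{S^c}=0$}\\
&=2\lambda\|e_S\|_1-\tfrac45\lambda\|u\|_1&&\text{by $u_S=e_S$}\\
&\le\tfrac32\lambda\kappa\|e\|_g-\tfrac3{10}\lambda\|e\|_1+\tfrac45\lambda r&&\text{by \eqref{eq:cc} and $\|u\|_1\ge\|e\|_1-r$.}
\end{align*}
The columns of $\Xg/\sqrt{\ngold}$ are unit vectors, so $\|\nu_{S^c}\|_g\le r$ by the triangle inequality. Completing the square gives $\frac32\lambda\kappa\|e\|_g-\|e\|_g^2\le\frac9{16}\lambda^2\kappa^2$. Hence
\[
\tfrac3{10}\lambda\|e\|_1\le r^2+\tfrac45\lambda r+\tfrac9{16}\lambda^2\kappa^2\,,
\]
and we divide by $3\lambda/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\I$ we have $r\le\lambda/\sqrt\psi$. Since $\psi\le1$, both $r^2/\lambda$ and $r$ are then at most $\lambda/\psi$. On $\J\cap\I$, Lemma~\ref{lem:main} therefore gives $\|e\|_1\le\lambda\big(6/\psi+15s/(8\phi^2)\big)$.

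It remains to bound $\Pr[\J^c]+\Pr[\I^c]$. Let $\varepsilon$ have independent $\sigma$-subgaussian entries, and let $A$ be a fixed matrix with $d$ rows, each of squared Euclidean norm at most $V$. By independence, $\E[\exp(\theta(A\varepsilon)_j)]\le\exp(\sigma^2V\theta^2/2)$. Markov's inequality with $\theta=\pm t/(\sigma^2V)$ and a union bound over the rows give, for $t>0$,
\begin{equation}\label{eq:tail}
\Pr\big[\|A\varepsilon\|_\infty>t\big]\le2d\exp\Big(-\frac{t^2}{2\sigma^2V}\Big)\,.
\end{equation}
For $\J$, we have $z=A\epg$ with $A=\Xg^\top/\ngold$. Taking $V=1/\ngold$ and $t=\lambda/10$ in \eqref{eq:tail} gives the first term in the theorem. For $\I$, we have $\nu=A\epp$ with $A=(\Xp^\top\Xp)^{-1}\Xp^\top$. The squared row norms of $A$ are the diagonal entries of $AA^\top=\Sigma_{proxy}^{-1}/\nproxy$, so we may take $V=1/(\psi\nproxy)$. Then $t=\lambda/(d\sqrt\psi)$ gives the second term.
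\end{proof}

\subsection{Remarks}

\textit{Choice of oracle:} One could compare $\hbetaj$ with $\betag$ rather than $\beta^\circ$. The vector $w'=\betag-\hbetap$ has $\|w'_{S^c}\|_1\le r$, so $\|w'\|_1-\|w'+e\|_1\le\|e_S\|_1-\|e_{S^c}\|_1+2r$. The same chain then gives, on $\J$,
\[
\|e\|_1\le\frac{20r}3+\frac{15\lambda s}{8\phi^2}\,,
\]
which is a case of \citet[Theorem 2.2]{vdg16}. This is the better bound when $r$ is much larger than $\lambda$. However, at $\psi=1$ and $r=\lambda$ its first term is $20\lambda/3$, whereas the original theorem allots $25\lambda/4$ to the proxy error. The oracle $\beta^\circ$ gives $6\lambda$, so it meets the original constants term by term.

\textit{Other first steps:} Lemma~\ref{lem:main} does not use the formula for $\hbetap$. It holds for any first-step estimate, including one that depends on the gold data.

\section{Discussion and Conclusions}

The dense error left by the proxy fit does not call for a separate analysis. Once the joint estimator is compared with the right oracle, that error contributes only the additive terms $r^2+\frac45\lambda r$ to the usual computation for an exactly sparse LASSO. This recovers the guarantee of \citet{bastani} in full, with a milder dependence on the conditioning of the proxy design.

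We have treated the main, linear-model theorem only. Our comparison uses an upper bound on the loss at the oracle, so carrying it over to generalized linear models would require an upper bound on the curvature of the loss in addition to strong convexity.

\end{document}
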